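\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\opt}{\mathrm{opt}}

\begin{document}
\title{The timing of information in a queueing system with strategic customers: constant delays versus alternation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} Several models bridge the observable and the unobservable queue by changing only the time at which customers learn their positions. We determine the timing that maximizes throughput. We consider an M/M/1 queue with homogeneous customers, linear waiting costs and free reneging. A customer's announcement time may depend arbitrarily on her arrival time and on exogenous randomness. We require only that customers are informed in order of arrival, or else that they do not renege before being informed. This class contains Poisson announcements, heterogeneously informed customers, and alternating observable and unobservable periods of arbitrary lengths. We prove that equilibrium throughput is maximized over the class by informing each customer a constant time after her arrival, and we compute that time. Moreover, every equilibrium in the class with at least the observable throughput is matched in throughput by a constant delay whose queue is stochastically shorter. Finally, we compare the best constant delay with the best state-dependent control under voluntary participation. Raising the service value by the waiting cost of $1/(e-1)$ mean service times always closes the throughput gap, and this constant is sharp.

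\section{Introduction}

Customers in the model of Naor \cite{Na} see the queue before they decide whether to join, and customers in the model of Edelson and Hildebrand \cite{EH} do not. Neither system is always better for the service provider \cite{CF,Ha}. This has prompted a search for intermediate information structures that improve on both.

In one group of such structures, customers are told their exact positions at times that do not depend on the state of the queue. Hu, Li and Wang \cite{HLW} inform a fraction of the customers upon arrival. Burnetas, Economou and Vasiliadis \cite{BEV} inform everybody at the epochs of a Poisson process. Dimitrakopoulos, Economou and Leonardos \cite{DEL} unify the two by alternating between exponentially distributed observable and unobservable periods. They find numerically that a suitable alternation typically improves on both classical systems, and they ask what happens with periods of constant length.

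Each of these studies optimizes within a family with one or two parameters. In the present paper, we optimize over the schedule itself. The optimum turns out to lie outside all three families.

\subsection{Motivation, objectives and contribution}

We call a schedule \emph{blind} if the time at which a customer is informed depends only on her own arrival time and on randomness that is independent of the queue. Such a schedule uses no vague messages, and it needs no commitment to conceal particular states. Our objectives are to find the best blind schedule and to measure what is lost by blindness.

We work with homogeneous customers in a first-come-first-served (FCFS) M/M/1 queue, with linear waiting costs and free reneging. We assume either that customers are informed in order of arrival, as they are by any public display, or that they do not renege while uninformed. Customers may know the schedule and the clock. Under these assumptions we obtain the following results.

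First, the time-average distribution of the queue length is always a mixture of explicit laws (Theorem~\ref{thm:mix}). These are the laws generated by a \emph{constant delay}, under which every customer is informed $d$ time units after her arrival, and the laws of finite-capacity queues with capacity below Naor's threshold. The schedule need not be Markovian or stationary.

Second, every finite constant delay induces a unique symmetric steady-state equilibrium, even though customers may renege at any moment (Theorem~\ref{thm:eq}). Everybody joins and waits for the announcement if and only if $d$ is at most an explicit value $d^*$.

Third, the delay $d^*$ maximizes equilibrium throughput over the whole class (Theorem~\ref{thm:main}). Any equilibrium with at least the observable throughput can be replaced by a constant delay with the same throughput and a stochastically shorter queue, and hence with at least the same social welfare. In particular, no state-independent alternation, with constant, exponential or other period lengths, yields more throughput than the delay $d^*$.

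Fourth, blindness costs little. Let $C$ be the waiting cost rate and $\mu$ the service rate. The best constant delay serves at least as many customers as any state-dependent control with voluntary participation could serve if the service value were lower by $C/((e-1)\mu)$. This constant is best possible (Theorem~\ref{thm:price}). Consequently, a service fee and a constant delay earn the socially optimal welfare up to $C/(e-1)$ per time unit, for all parameter values.

A delay helps because time already spent is sunk. A customer who arrives behind Naor's threshold may have moved ahead of it by the time she is informed, and then she stays. The proof that a \emph{constant} delay is best rests on the following observation. Under a blind schedule, the customers behind the threshold form a conditionally Poisson population, whose conditional mean can grow no faster than the arrival rate. A constant delay lets this mean grow at full speed up to a cap, and never beyond it.

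\subsection{Literature review}

The closest studies are \cite{BEV,DEL,HLW}, described above. State-dependent information was optimized by Lingenbrink and Iyer \cite{LI}, who show that a threshold signal is optimal for revenue. Anunrojwong, Iyer and Manshadi \cite{AIM} study the corresponding welfare problem. Che and Tercieux \cite{CT} allow reneging, admission control and general disciplines, and they show that FCFS with an admission cutoff and no further information is optimal. These designs use the queue length to decide what each customer is told. They provide the benchmark of Section~\ref{sub:price}, and our comparison of a distribution with its upper envelope follows their linear programming approach.

The idea of postponing information is not new. Allon and Bassamboo \cite{AB} study how postponement affects the credibility of unverifiable delay announcements. Ely \cite{El} shows that a delayed signal is optimal in a dynamic persuasion problem with one receiver. In \cite{DEL}, a sunk entrance fee raises the reneging threshold, much as sunk time raises the effective threshold here. Hassin and Ravner \cite{HR} compare two admission rules stochastically at equal throughput. Their better rule uses the admission times of earlier customers, so it is not blind in our sense.

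We use three classical tools. The Poisson description of the customers behind a given customer underlies \cite{HN} and \cite{KNN}. Level crossing arguments go back to \cite{BP}. Early reneging is excluded by an increasing hazard rate, as in \cite{HH} and \cite{CT}. To our knowledge, the mixture representation, the optimality of a constant delay and the sharp comparison with state-dependent control are new.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:law} describes the queue length under a blind schedule. Section~\ref{sec:eq} finds the equilibrium under a constant delay. Section~\ref{sec:opt} contains the optimality results, and Section~\ref{sec:end} concludes. An elementary inequality is proved in the Appendix.

\section{Model and strategies}\label{sec:model}

We consider an FCFS M/M/1 queue with arrival rate $\lambda>0$ and service rate $\mu$. A customer who completes service receives $R$ and pays a fee $f$. She incurs a cost $C$ per time unit in the system, and she may leave at any time without charge. In \cite{DEL}, this is the case of a fully refundable entrance fee. We choose units so that $\mu=C=1$, and we write
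\[
\nu=R-f>1,\qquad n=\lfloor\nu\rfloor,\qquad \beta=1-1/\lambda .
\]
Thus $n$ is Naor's threshold. The customer in service has position $1$.

The system starts empty and is driven by three independent inputs. The customers are the points $(s,u)$ of a Poisson process $\Pi$ on $[0,\infty)\times[0,1]$ with intensity $\lambda\,ds\,du$. Here $s$ is the arrival time and $u$ is a label used for individual randomization. At each epoch of a unit-rate Poisson process $M$, the first customer, if there is one, completes service. Finally, $\xi$ is an arbitrary random element.

A \emph{blind schedule} is a measurable function $D(\xi,s,u)\in[0,\infty]$. Customer $(s,u)$ is told her position at time $s+D$. Examples are:
\begin{itemize}
\item $D=0$ and $D=\infty$, the observable and the unobservable queue;
\item $D\in\{0,\infty\}$ according to the label $u$, as in \cite{HLW};
\item a \emph{public display}, where $\xi$ is a random closed set of times and $s+D$ is its first point in $[s,\infty)$. The set is a Poisson process in \cite{BEV} and the union of the observable periods in \cite{DEL};
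\item the \emph{constant delay} $D=d$.
\end{itemize}
Before she is informed, a customer may learn anything about $(\xi,s,u)$. About the queue she learns only whether her own service has been completed. Her plan for this phase is therefore a measurable quitting age $B(\xi,s,u)\in[0,\infty]$, which takes effect if $B<D$. Balking while uninformed corresponds to $B=0$. Throughout, we assume the following.
\begin{itemize}
\item[(A)] Either customers are informed in order of arrival, that is, $s+D(\xi,s,u)\le s'+D(\xi,s',u')$ whenever $s<s'$; or uninformed customers do not renege, that is, $B\in\{0,\infty\}$.
\end{itemize}
Public displays and constant delays satisfy the first alternative. The model of \cite{HLW} satisfies the second. So does the model of \cite{DEL} with reneging forbidden, if we set $D=\infty$ for arrivals in unobservable periods.

Under (A), informed customers follow \emph{Naor's rule}: they stay until served if their position is at most $n$, and they leave at once otherwise. Indeed, in a position $j\le n$, staying is worth at least $\nu-j\ge0$ at every later moment, and as usual we break ties in favor of staying. By (A), an informed customer behind position $n$ therefore has $n$ customers ahead of her who will not renege. Her expected further wait equals the expected number of epochs of $M$ during that wait. This is at least $n+1>\nu$ times her probability of being served, so any further waiting is a loss.

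The dynamics are now determined. Call $\tau=s+\min(B,D)$ the \emph{deadline} of a customer. If she is still present at time $\tau$, she leaves when $B<D$ or when at least $n$ earlier arrivals remain. Otherwise she stays until served. Simultaneous decisions are resolved in order of arrival, and paths are right-continuous. Two properties follow for $s\le t$.
\begin{itemize}
\item[(P1)] The set of customers who arrived in $[0,s]$ and are present at time $t$ is determined by $\xi$, by $\Pi$ on $[0,s]$ and by $M$ on $[0,t]$.
\item[(P2)] If at least $n$ customers who arrived before $s$ are present at time $t$, then customer $(s,u)$ is present at time $t$ if and only if $\tau(\xi,s,u)>t$.
\end{itemize}

Let $N(t)$ be the number of customers in the system, and let $\pi^T_k=T^{-1}\int_0^T\Pr[N(t)=k]\,dt$. If $\pi^T$ converges to a probability law $\pi$ as $T\to\infty$, we call $\pi$ the steady state. Equilibria are understood to have a steady state. For any law $\pi$, define the throughput, the mean queue length and the customer surplus by
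\[
\Theta(\pi)=1-\pi_0,\qquad L(\pi)=\sum_k k\pi_k,\qquad S(\pi)=\nu\Theta(\pi)-L(\pi).
\]
The revenue is $f\Theta$ and the social welfare is $R\Theta-L$. The quantity $S(\pi^T)$ is the customers' expected net benefit per time unit on $[0,T]$. Its long-run value is non-negative in equilibrium, because every customer can secure zero by balking. By Fatou's lemma, every equilibrium satisfies
\begin{equation}\label{IR}
S(\pi)\ge0 .
\end{equation}
Our upper bounds use no property of an equilibrium other than Naor's rule and \eqref{IR}.

\section{The queue length under a blind schedule}\label{sec:law}

In this section, $B$ and $D$ are arbitrary and informed customers follow Naor's rule. Fix $T>0$. For $s\le t$, let
\[
\Lambda_t(s)=\lambda\int_s^t\!\int_0^1 \mathbf 1\{\tau(\xi,s',u)>t\}\,du\,ds' .
\]
Given $\xi$, this is the mean number of arrivals in $(s,t]$ whose deadlines have not passed at time $t$. Let $\sigma_j(t)$ be the arrival time of the customer in position $j$ at time $t$. Define
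\[
X(t)=\Lambda_t(\sigma_n(t)),\qquad Y(t)=\Lambda_t(\sigma_{n+1}(t)),
\]
with the value $0$ when the position is vacant. Then $0\le Y(t)\le X(t)$. Let $H$ be the law of $X(t)$ averaged over $t\in[0,T]$, and put
\begin{equation}\label{hdef}
h(v)=\int_{(v,\infty)}e^{-(x-v)}H(dx),\qquad v\ge0 .
\end{equation}

\begin{prop}\label{prop:poisson}
For every $t$ and every $v\ge0$,
\begin{equation}\label{gap}
\Pr[Y(t)\le v<X(t)]=E\big[e^{-(X(t)-v)};\,X(t)>v\big].
\end{equation}
Moreover, $h(0)\le\pi^T_n$ and
\begin{equation}\label{tail}
\pi^T_{n+1+j}=\int_0^\infty h(v)\,\frac{e^{-v}v^j}{j!}\,dv,\qquad j\ge0 .
\end{equation}
\end{prop}

\begin{proof}
Fix $t$, and let $\mathcal G_s$ be generated by $\xi$, $M$ and the restriction of $\Pi$ to $[0,s]$. Put $\sigma=\sigma_n(t)$, with $\sigma=\infty$ if $N(t)<n$. For $s\le t$, we have $\sigma\le s$ exactly when at least $n$ of the arrivals in $[0,s]$ are present at time $t$. By (P1), $\sigma$ is a stopping time for $(\mathcal G_s)$. On $\{\sigma\le t\}$, the strong Markov property shows that, given $\mathcal G_\sigma$, the points of $\Pi$ after $\sigma$ are Poisson with intensity $\lambda\,ds\,du$.

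By (P2), the customers behind position $n$ are exactly the points with $\sigma<s\le t$ and $\tau>t$. The map $s\mapsto\Lambda_t(s)$ is continuous and non-increasing. It therefore sends their arrival times to a unit-rate Poisson process on $[0,X(t)]$. The largest point of this process is $Y(t)$, and $Y(t)=0$ if there is no point. This proves \eqref{gap}.

It also follows that $(N(t)-n)^+$ is Poisson with mean $X(t)$, given $X(t)$. Since $X(t)>0$ implies $N(t)\ge n$, we obtain $\pi_n^T\ge\int_{(0,\infty)}e^{-x}H(dx)=h(0)$. Finally, by Fubini's theorem, the right side of \eqref{tail} equals $\int e^{-x}x^{j+1}/(j+1)!\,H(dx)=\pi^T_{n+1+j}$.
\end{proof}

\begin{prop}\label{prop:cross}
We have $\pi^T_k\le\lambda\pi^T_{k-1}$ for all $k\ge1$, and $e^{-\beta v}h(v)$ is non-increasing in $v\ge0$.
\end{prop}

\begin{proof}
The process $N$ starts at $0$, so it enters $\{k,k+1,\dots\}$ at least as often as it leaves this set. Each entry is caused by an arrival that finds $k-1$ customers. Each epoch of $M$ that finds $k$ customers causes an exit. Taking expectations gives the first claim.

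For the second, we first show that
\begin{equation}\label{speed}
X(t')\le X(t)+\lambda(t'-t),\qquad t\le t'.
\end{equation}
If $N(t')<n$ or $\sigma_n(t')>t$, then $X(t')\le\lambda(t'-t)$. Otherwise, the first $n$ customers at time $t'$ were all present at time $t$, so $\sigma_n(t)\le\sigma_n(t')$. Then \eqref{speed} follows from $\Lambda_{t'}(s)\le\Lambda_t(s)+\lambda(t'-t)$. The same argument applies to $Y$. Thus $X(t)-\lambda t$ and $Y(t)-\lambda t$ are non-increasing, and they are right-continuous.

At an epoch $t$ of $M$, the first customer leaves. If position $n$ is occupied afterwards, then $\sigma_n(t)\ge\sigma_{n+1}(t-)$. Hence, in all cases,
\begin{equation}\label{jump}
X(t)\le Y(t-)\qquad\text{at every epoch $t$ of $M$.}
\end{equation}

Let $\psi\ge0$ be continuous with compact support in $(0,\infty)$, and let $w(x)=\int_0^x\psi$. Apply the chain rule for functions of finite variation to $w(X(t))$. By \eqref{speed}, the continuous part of $dX$ is at most $\lambda\,dt$, and all jumps are downward. We keep only the jumps at epochs of $M$ and use \eqref{jump}. This gives
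\[
0\le w(X(T))\le\lambda\int_0^T\psi(X(t))\,dt-\int_{(0,T]}\big[w(X(t-))-w(Y(t-))\big]\,M(dt).
\]
By (P1), the last integrand is predictable for the filtration generated by $\xi$, $\Pi$ and the past of $M$. It is also bounded. When taking expectations, we may therefore replace $M(dt)$ by $dt$. Since $w(X)-w(Y)=\int\psi(v)\mathbf 1\{Y\le v<X\}\,dv$, equation \eqref{gap} yields
\[
\int\psi(v)h(v)\,dv\le\lambda\int\psi(v)\,H(dv).
\]
Thus $h(v)\,dv\le\lambda H(dv)$ as measures on $(0,\infty)$. By \eqref{hdef}, $h$ is right-continuous and $dh=h\,dv-H(dv)$. Hence $dh\le(1-1/\lambda)h\,dv=\beta h\,dv$, which is the second claim.
\end{proof}

We next describe the laws for which these inequalities are tight up to a cutoff. For $0\le k<n$, let $Q_k$ be the law on $\{0,\dots,k\}$ with $Q_k(i)$ proportional to $\lambda^i$. For $0\le d<\infty$, define the law $P_d$ by
\begin{equation}\label{Pd}
P_d(k)=\lambda^kP_d(0)\quad(k\le n),\qquad
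P_d(n+1+j)=\lambda^nP_d(0)\int_0^{\lambda d}e^{\beta v}\,\frac{e^{-v}v^j}{j!}\,dv\quad(j\ge0).
\end{equation}
Normalization gives
\begin{equation}\label{idle}
P_d(0)=\frac{\lambda-1}{\lambda^{n+1}e^{(\lambda-1)d}-1}\quad(\lambda\ne1),\qquad
P_d(0)=\frac1{n+1+d}\quad(\lambda=1).
\end{equation}
The law $P_0$ is the steady state of the observable queue. If $\lambda<1$, we also allow $d=\infty$, which gives $P_\infty(k)=(1-\lambda)\lambda^k$. We call the $Q_k$ and the $P_d$ the \emph{basic laws}. Section~\ref{sec:eq} shows that $P_d$ is the steady state under the constant delay $d$ when everybody waits for the announcement.

\begin{thm}\label{thm:mix}
Consider any blind schedule and any quitting ages, and suppose that informed customers follow Naor's rule. Then $\pi^T$ is a mixture of basic laws for every $T>0$. So is the steady state, if it exists.
\end{thm}

\begin{proof}
Put $\gamma_k=\lambda^{-k}\pi_k^T$ for $k\le n$, and $\gamma(v)=\lambda^{-n}e^{-\beta v}h(v)$. By Propositions~\ref{prop:poisson} and~\ref{prop:cross}, we have $\gamma_0\ge\dots\ge\gamma_n\ge\gamma(0)$, and $\gamma(\cdot)$ is non-increasing. For $0<z<\gamma_0$, define a measure $W_z$ by
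\[
W_z(k)=\lambda^k\mathbf 1\{\gamma_k>z\}\quad(k\le n),\qquad
W_z(n+1+j)=\lambda^n\int_{\{\gamma(v)>z\}}e^{\beta v}\,\frac{e^{-v}v^j}{j!}\,dv .
\]
By \eqref{tail}, $\pi^T=\int_0^{\gamma_0}W_z\,dz$. In particular, almost every $W_z$ is finite. By monotonicity, every finite $W_z$ is a multiple of a basic law. This proves the first claim.

For the second, index the basic laws by the compact set $\{0,\dots,n-1\}\sqcup[0,\infty]$, taking $P_\infty$ to be the zero measure if $\lambda\ge1$. The mass of each state is a continuous function of the index. Hence any weak limit point of the mixing measures represents $\pi$. Since $\pi$ has total mass one, the zero measure receives no weight.
\end{proof}

\begin{thm}\label{thm:order}
Let $\pi$ be a mixture of basic laws with $\Theta(\pi)\ge\Theta(P_0)$. Then $\Theta(\pi)=\Theta(P_d)$ for a unique $d$, and $P_d$ is stochastically at most $\pi$.
\end{thm}

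\begin{proof}
By \eqref{idle}, $P_d(0)$ decreases continuously and strictly to $(1-\lambda)^+$. Every basic law has positive mass at $0$, and this mass is at least $1-\lambda$. The same is then true of $\pi$, so $d$ exists and is unique.

Being a mixture, $\pi$ has the form \eqref{tail} for some function $h$, with
\begin{equation}\label{env}
\pi_k\le\lambda^k\pi_0\quad(k\le n),\qquad h(v)\le\lambda^n\pi_0e^{\beta v}.
\end{equation}
Let $J$ be a random variable that equals $k\le n$ with probability $\pi_k$ and has density $h(v)$ at $n+1+v$. Put $N=J$ if $J\le n$. If $J=n+1+v$, let $N$ be $n+1$ plus a Poisson variable with mean $v$. Then $N$ has law $\pi$, and its conditional law is stochastically increasing in $J$.

The corresponding variable $J_d$ for $P_d$ attains the bounds \eqref{env} up to the point $n+1+\lambda d$, and it has no mass beyond that point. Hence $\Pr[J\le z]\le\Pr[J_d\le z]$ for all $z$, and the result follows.
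\end{proof}

\section{Monotonicity properties and equilibrium behavior}\label{sec:eq}

We now fix a constant delay $0<d<\infty$ and study symmetric steady-state equilibria. Thus customers draw their quitting ages independently from a common distribution. Let $g(a)=\Pr[B>a]$ for $a<d$, and let $q=\Pr[B\ge d]$ be the probability of waiting for the announcement. The system holds at most $n$ customers besides those who arrived in the last $d$ time units. It therefore regenerates at the empty state with finite mean cycle length, and we consider its stationary version.

Consider a tagged customer who does not quit before age $d$. For $0\le a\le d$, let $p_j(a)$ be the probability that she is in position $j$ at age $a$, before she reacts to the announcement. The probability that she has not been served by then is
\[
\bar F(a)=\sum_{j\ge1}p_j(a)=1-\int_0^ap_1(b)\,db .
\]

\begin{prop}\label{prop:pos}
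We have
\begin{equation}\label{pj}
p_1(a)=\pi_0\exp\int_0^a(\lambda g(b)-1)\,db,\qquad
p_j(d)=(\lambda q)^{j-1}p_1(d)\quad(1\le j\le n+1),
\end{equation}
and $p_j(d)=0$ for $j>n+1$. If $q=1$, the steady state is $P_d$.
\end{prop}

\begin{proof}
Let $K_a$ be the stationary number of customers older than $a$. Later arrivals do not affect earlier ones, so $p_{j+1}(a)=\Pr[K_a=j]$ for $j\ge1$. Since arrivals are Poisson, the age of the customer in position $j$ has density $\lambda g(a)p_j(a)$ on $(0,d)$. Therefore
\begin{equation}\label{age}
\sum_{i>j}p_i(a)=\Pr[K_a\ge j]=\Pr[K_d\ge j]+\int_a^d\lambda g(b)p_j(b)\,db,\qquad j\ge1 .
\end{equation}
For $j=1$, the left side is $\bar F-p_1$. Differentiating gives $p_1'=(\lambda g-1)p_1$ almost everywhere, and $p_1(0)=\pi_0$.

The number $K_d$ of informed customers is at most $n$. For $1\le j\le n$, it moves from $j-1$ to $j$ at rate $\lambda q\,p_j(d)$. It moves back at rate $\Pr[K_d=j]=p_{j+1}(d)$. Equating the two rates completes the proof of \eqref{pj}.

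Now let $q=1$. Subtracting consecutive equations \eqref{age} gives $p_{j+1}'=\lambda(p_{j+1}-p_j)$. Together with the values at $d$, this yields by induction that $p_j(a)=\lambda^{j-1}\pi_0e^{(\lambda-1)a}$ for $j\le n+1$. Setting $a=0$ gives $\pi_k=\lambda^k\pi_0$ for $k\le n$. The customer in position $n+1$ is uninformed, and her age has density $\lambda p_{n+1}(a)$ on $(0,d)$. Given her age $a$, the number of customers behind her is Poisson with mean $\lambda a$. Substituting $v=\lambda a$ gives \eqref{Pd}.
\end{proof}

\begin{prop}\label{prop:noquit}
For any distribution of the quitting ages of the others, quitting at an age $b\in(0,d)$ is not a best response.
\end{prop}

\begin{proof}
The expected net benefit of this plan is $U(b)=\int_0^b(\nu p_1-\bar F)$. Put $m=\bar F/p_1\ge1$. Then $U'=p_1(\nu-m)$, and $m'=-1+(1-\lambda g)m$ almost everywhere.

Fix $a$ and let $\ell=\lambda g(a)$. If $\ell\ge1$, the expression for $m'(a)$ is negative. Suppose that $\ell<1$. We have $\bar F(a)=\int_a^dp_1+\sum_jp_j(d)$, and $g$ is non-increasing. Hence \eqref{pj} gives
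\[
m(a)\le\int_0^{d-a}e^{-(1-\ell)t}\,dt+e^{-(1-\ell)(d-a)}\sum_{j=0}^n\ell^j\le\frac1{1-\ell}.
\]
The last inequality is strict if $\ell>0$. Thus $m$ is strictly decreasing where $g>0$, and $m=1<\nu$ where $g=0$. It follows that $U$ is first strictly decreasing and then strictly increasing, where either part may be empty. So it has no maximum in $(0,d)$.
\end{proof}

In equilibrium, therefore, a customer either balks or waits for the announcement, and $g=q$ on $[0,d)$. Let $\mathcal U(q)$ be the expected net benefit of joining in this case.

\begin{prop}\label{prop:mono}
The function $\mathcal U$ is continuous and strictly decreasing, and $\mathcal U(0)=\nu-1>0$.
\end{prop}

\begin{proof}
Let $\ell=\lambda q$. List the outcomes for the tagged customer in the following order. First come the outcomes in which she is served at an age $a<d$, with weight $e^{(\ell-1)a}\,da$ and benefit $\nu-a$. Then come those in which she is informed in position $j=1,\dots,n+1$, with weight $e^{(\ell-1)d}\ell^{j-1}$ and mean benefit $(\nu-j)^+-d$. By \eqref{pj}, the probabilities are proportional to these weights.

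The benefit is non-increasing along the list. The ratio of the weights for a larger $\ell$ to those for a smaller $\ell$ is non-decreasing. Both are strictly monotone on $[0,d)$, so the mean benefit strictly decreases in $\ell$. Continuity is clear. If $q=0$, the tagged customer is alone in the system.
\end{proof}

By Little's law, $\lambda\,\mathcal U(1)=S(P_d)$. By \eqref{Pd},
\begin{equation}\label{Sd}
\frac{S(P_d)}{P_d(n)}=\sum_{k=1}^n(\nu-k)\lambda^{k-n}-\int_0^{\lambda d}(n+1-\nu+v)\,e^{\beta v}\,dv .
\end{equation}
The right side is positive at $d=0$ and strictly decreasing in $d$. If $\lambda\ge1$, it tends to $-\infty$. If $\lambda<1$, it tends to $\sum_{k\ge1}(\nu-k)\lambda^{k-n}$, which has the sign of $\nu(1-\lambda)-1$. We define
\begin{equation}\label{dstar}
d^*=\begin{cases}\text{the unique zero of the right side of \eqref{Sd}}&\text{if }\nu(1-\lambda)<1,\\
\infty&\text{if }\nu(1-\lambda)\ge1.\end{cases}
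\end{equation}

\begin{thm}\label{thm:eq}
Under a constant delay $0<d<\infty$, there is a unique symmetric steady-state equilibrium. Customers join with some probability $q_e>0$, wait for the announcement and then follow Naor's rule. We have $q_e=1$ if and only if $d\le d^*$, and then the steady state is $P_d$.
\end{thm}

\begin{proof}
Waiting for the announcement yields $U(d)+\sum_{j\le n}(\nu-j)p_j(d)>U(d)$. By Proposition~\ref{prop:noquit} and its proof, only this plan and balking need to be compared. If $d\le d^*$, then $\mathcal U(1)\ge0$, and Proposition~\ref{prop:mono} gives $\mathcal U(q)>0$ for $q<1$. Hence $q_e=1$. If $d>d^*$, then $\mathcal U(1)<0<\mathcal U(0)$, and $q_e$ is the unique zero of $\mathcal U$.
\end{proof}

The two extreme delays are classical. The delay $d=0$ gives the observable queue, with steady state $P_0$. If $d=d^*=\infty$, it is an equilibrium for everybody to join and stay, because the sojourn time is then exponential with mean $1/(1-\lambda)\le\nu$. The steady state is $P_\infty$.

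\section{Optimality of the constant delay}\label{sec:opt}

Write $\Theta^*(\nu)=\Theta(P_{d^*})$. This quantity is given explicitly by \eqref{idle} and \eqref{dstar}.

\subsection{Comparison with blind schedules}

\begin{thm}\label{thm:main}
Let $\lambda>0$ and $\nu>1$. Consider any blind schedule and any equilibrium for which (A) holds, and let $\pi$ be its steady state.
\begin{enumerate}
\item[(i)] We have $\Theta(\pi)\le\Theta^*(\nu)$, and the constant delay $d^*$ attains this bound in equilibrium. If $d^*<\infty$, equality holds only if $\pi=P_{d^*}$.
\item[(ii)] If $\Theta(\pi)\ge\Theta(P_0)$, then some constant delay $d\le d^*$ has the same equilibrium throughput and a queue length that is stochastically no larger. It yields the same revenue, and at least the same customer surplus and social welfare.
\end{enumerate}
\end{thm}

\begin{proof}
If $\Theta(\pi)<\Theta(P_0)$, the bound in (i) holds strictly. Otherwise, Theorems~\ref{thm:mix} and~\ref{thm:order} give a delay $d$ such that $\Theta(P_d)=\Theta(\pi)$ and $P_d$ is stochastically at most $\pi$. By \eqref{IR},
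\[
0\le S(\pi)\le S(P_d).
\]
By \eqref{Sd}, this forces $d\le d^*$. Section~\ref{sec:eq} shows that every $P_d$ with $d\le d^*$ is an equilibrium steady state. This proves (ii) and the first sentence of (i). If $d=d^*<\infty$, then $S(\pi)=S(P_d)=0$. The two laws are then stochastically ordered and have the same finite mean, so they coincide.
\end{proof}

In the alternating model of \cite[Section 3]{DEL} with a fully refundable entrance fee, the balance equations above level $n$ give
\begin{equation}\label{geo}
\pi_{n+j}=p\rho^{\,j}\quad(j\ge1),\qquad 0\le\rho<1,\quad p\le\pi_n .
\end{equation}
Here $p$ is the probability that the system is unobservable and holds $n$ customers. For $0<d<\infty$, the tail of $P_d$ is positive and decays faster than geometrically. Hence, whenever $\nu(1-\lambda)<1$, the delay $d^*$ yields \emph{strictly} more throughput than every choice of the two alternation rates. When $\nu(1-\lambda)\ge1$, the unobservable queue already serves everybody.

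\subsection{Comparison with state-dependent control}\label{sub:price}

Suppose now that the administrator sees the whole history, sends arbitrary messages, and may reject or remove customers. The server works whenever a customer is present, and participation is voluntary. The first part of the proof of Proposition~\ref{prop:cross} still applies. Thus the throughput is at most
\[
\Theta^{\opt}(\nu)=\sup\big\{\Theta(\pi):\ \pi_k\le\lambda\pi_{k-1}\text{ for all }k\ge1,\ \ L(\pi)\le\nu\Theta(\pi)\big\}.
\]
This bound covers, in particular, the threshold designs of \cite{LI} and \cite{CT} for the M/M/1 queue.

\begin{thm}\label{thm:price}
Let $\delta=1/(e-1)$. For all $\lambda>0$ and $\nu>1$,
\[
\Theta^{\opt}(\nu-\delta)\le\Theta^*(\nu)\le\Theta^{\opt}(\nu).
\]
For every smaller constant in place of $\delta$, the first inequality fails for some $\lambda$ and $\nu$.
\end{thm}

\begin{proof}
The second inequality holds because $P_{d^*}$ is feasible. If $d^*=\infty$, then $\Theta^*=\lambda$, which bounds the throughput of every feasible law. So let $x=\lambda d^*<\infty$. Put $\kappa=(\log\lambda)/\beta>0$, with $\kappa=1$ if $\lambda=1$, and define
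\begin{equation}\label{AyD}
A=\sum_{i=0}^{n-1}\lambda^{-i},\qquad y=\int_0^xe^{\beta v}\,dv,\qquad
\Delta=\int_0^x\big(v-\lfloor v/\kappa\rfloor\big)e^{\beta v}\,dv .
\end{equation}
Then $\Theta^*=P_{d^*}(n)(A+y)$ and $L(P_{d^*})=\nu\Theta^*$.

In \eqref{Pd}, the mass $P_{d^*}(n)e^{\beta v}\,dv$ is spread over levels with mean $n+1+v$. Let $\tilde P$ be the law obtained by placing this mass at level $n+1+\lfloor v/\kappa\rfloor$ instead. We have $\int_{(j-1)\kappa}^{j\kappa}e^{\beta v}\,dv=\lambda^j$. So, for some $K\ge n+1$, the law $\tilde P$ equals $\lambda^k\tilde P(0)$ at each $k<K$, is at most $\lambda^K\tilde P(0)$ at $K$, and vanishes above $K$. It is the steady state of a randomized admission threshold. Its throughput is $\Theta^*$, and
\[
\frac{L(\tilde P)}{\Theta(\tilde P)}=\nu-\frac{\Delta}{A+y}\ge\nu-\delta ,
\]
where the inequality is Proposition~\ref{prop:app} of the Appendix.

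Now let $\pi_k\le\lambda\pi_{k-1}$ for all $k$, and suppose that $\Theta(\pi)>\Theta^*$. Then $\pi_k/\Theta(\pi)<\lambda^k\tilde P(0)/\Theta^*$ for all $k\ge1$. Conditionally on $N\ge1$, the law $\pi$ is therefore strictly stochastically larger than $\tilde P$. The conditional mean is $L/\Theta$, so $L(\pi)/\Theta(\pi)>\nu-\delta$. This proves the first inequality.

Finally, let $\delta'<\delta$. By Proposition~\ref{prop:app}, there are parameters with $\Delta/(A+y)>\delta'$. For these, $L(\tilde P)<(\nu-\delta')\Theta(\tilde P)$. A slightly higher randomized threshold preserves this inequality and has throughput above $\Theta^*(\nu)$.
\end{proof}

\begin{cor}\label{cor:rev}
Let $\lambda>0$ and $R>1$, and let $W^{\opt}$ be the social welfare under Naor's socially optimal threshold. Some service fee and some constant delay yield equilibrium revenue at least $W^{\opt}-\delta$. In the original units, the loss is at most $C/(e-1)$ per time unit.
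\end{cor}

\begin{proof}
Let $\Theta$ and $L$ be the throughput and the mean queue length under the optimal threshold, and put $\nu=L/\Theta+\delta>1$. By Theorem~\ref{thm:price}, $\Theta^*(\nu)\ge\Theta$. If $R\ge\nu$, the fee $R-\nu$ earns at least $(R-\nu)\Theta=W^{\opt}-\delta\Theta$. If $R<\nu$, then $W^{\opt}<\delta$ and the fee $0$ suffices.
\end{proof}

\subsection{The size of the gain at critical load}

Let $\lambda=1$, and write $G=\sum_{k=1}^n(\nu-k)$. By \eqref{idle} and \eqref{Sd}, the best constant delay satisfies
\[
1/\pi_0=n+1+d^*,\qquad \tfrac12(d^*)^2+(n+1-\nu)\,d^*=G .
\]
The exponential alternation obeys a similar relation, without the factor $\frac12$.

\begin{prop}\label{prop:crit}
Let $\lambda=1$. In the equilibrium of the alternating model of \cite{DEL} with a fully refundable entrance fee and any alternation rates, the ratio $z=\Pr[N>n]/\pi_0$ satisfies
\[
1/\pi_0\le n+1+z,\qquad z^2+(n+1-\nu)\,z\le G .
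\]
\end{prop}

\begin{proof}
We have $\pi_k\le\pi_0$ for all $k$, which gives the first inequality. By \eqref{geo}, $z\le\rho/(1-\rho)$. Hence $E[(N-n)^+]/\pi_0=z/(1-\rho)\ge z(1+z)$. By \eqref{IR}, we obtain $0\le S(\pi)/\pi_0\le G+(\nu-n)z-z(1+z)$.
\end{proof}

Table~\ref{tab} compares the designs for integer values of $\nu$. Its last row corresponds to the uniform law on $\{0,\dots,2n-1\}$.

\begin{table}[ht]
\centering
\begin{tabular}{llrr}
\toprule
Information structure & $1/\pi_0$ for $\nu=n$ & $n=10$ & $n=100$\\
\midrule
Unobservable & $n$ & 10 & 100\\
Observable & $n+1$ & 11 & 101\\
Exponential alternation (upper bound) & $n+\frac12\big(1+\sqrt{2n^2-2n+1}\big)$ & 17.23 & 170.86\\
Best constant delay & $n+\sqrt{n^2-n+1}$ & 19.54 & 199.50\\
Best state-dependent control & $2n$ & 20 & 200\\
\bottomrule
\end{tabular}
\caption{Reciprocal of the idle probability at $\lambda=\mu$. Larger values are better.}\label{tab}
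\end{table}

The difference also appears in revenue. Since $G\le\nu^2/2$, Proposition~\ref{prop:crit} gives $1/\pi_0\le1+b\nu$ with $b=1+1/\sqrt2$. With any fee that is paid only by served customers, exponential alternation therefore earns at most $R-2\sqrt{R/b}+O(1)$. On the other hand, $W^{\opt}=\max_K\{RK/(K+1)-K/2\}=R-\sqrt{2R}+O(1)$. Since $b<2$, the loss grows at least as a multiple of $\sqrt R$. For the constant delay it stays bounded, by Corollary~\ref{cor:rev}.

\subsection{Many servers}

So far, an uninformed customer has not known whether her service has started. In a call center she does know. Consider an FCFS M/M/$c$ queue with total service rate $1$. An arrival who finds a free server takes it. A customer sees her service start, and then stays until it ends. The schedule reveals positions in the waiting line. Let $\nu>1$ be the expected net value of starting service.

\begin{cor}
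In this system, the constant delay $d^*$ of \eqref{dstar} maximizes equilibrium throughput among blind schedules and equilibria for which (A) holds.
\end{cor}

\begin{proof}
Let $N$ count the waiting customers, and assign each epoch of $M$ to a uniformly chosen server. Naor's rule, (P1) and (P2) hold with ``waiting'' in place of ``present''. If $N\ge1$, each epoch of $M$ removes the first waiting customer from the line. Also, $N$ can leave $0$ only when all servers are busy. Thus the proofs of Section~\ref{sec:law} apply once $\pi_0$ is replaced by the probability that exactly $c$ customers are present. They show that the conditional law $\hat\pi$ of $N$, given that all servers are busy, is a mixture of basic laws.

A customer who finds all servers busy may leave at once, so $S(\hat\pi)\ge0$. The proof of Theorem~\ref{thm:main} now gives $\Theta(\hat\pi)\le\Theta^*(\nu)$. The balance equations fix the ratios between the probabilities of the states with at most $c$ customers. Hence the throughput of the system is an increasing function of $\Theta(\hat\pi)$.

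Finally, under a constant delay, deleting the periods with a free server leaves exactly the single-server process. Customers who find all servers busy therefore play the game of Section~\ref{sec:eq}, and the delay $d^*$ attains the bound.
\end{proof}

\section{Summary and conclusions}\label{sec:end}

We studied when to inform homogeneous customers who may renege freely. Among blind schedules that satisfy (A), a constant delay maximizes throughput. Constant delays also give the shortest queue at every attainable throughput from the observable level upward. Knowledge of the state of the queue is worth at most an increase of the service value by the waiting cost of $1/(e-1)$ mean service times.

Several questions are not settled here. A constant delay requires individual announcements. For public displays our results give an upper bound, but they do not identify the best display. We have not determined the largest welfare at throughputs below the observable level. A finite reneging penalty is an additional instrument that our bound does not cover. Finally, if (A) fails or customers are heterogeneous, informed customers need not share one threshold, and the Poisson description of Section~\ref{sec:law} would have to be replaced.

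\appendix
\section{Computation of the sharp constant}

\begin{prop}\label{prop:app}
For the quantities in \eqref{AyD}, the supremum of $\Delta/(A+y)$ over all $\lambda>0$ and $\nu>1$ with $\nu(1-\lambda)<1$ equals $\delta=1/(e-1)$.
\end{prop}

\begin{proof}
Let $\alpha=\nu-n\in[0,1)$ and $I=\int_0^xve^{\beta v}\,dv$. The equation for $d^*$ reads
\begin{equation}\label{budget}
I+(1-\alpha)y=\sum_{i=0}^{n-1}(\alpha+i)\lambda^{-i}.
\end{equation}
Note that $\beta\sum_{i<n}(1+i)\lambda^{-i}=A-n\lambda^{-n}$. For $\lambda>1$, equation \eqref{budget} therefore gives
\begin{equation}\label{bI}
\beta I\le A .
\end{equation}
For $\lambda\le1$, inequality \eqref{bI} is trivial, since $\beta\le0$. For $\lambda>1$ we also have $A<1/\beta$. Hence $\beta^2I=1+e^{\beta x}(\beta x-1)<1$, that is, $\beta x<1$.

Let $\phi(t)$ be the mean of the density proportional to $t^v$ on $0\le v\le1$. Then
\[
\phi(t)=\frac t{t-1}-\frac1{\log t}\quad(t\ne1),\qquad\phi(1)=\frac12,\qquad\phi(e)=\delta .
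\]
The function $\phi$ is increasing, because these densities are ordered by likelihood ratio. Moreover, $1-1/\kappa=\beta\phi(\lambda)$. We distinguish two cases.

\emph{Case I: $\lambda\le e$.} Write $\{\cdot\}$ for the fractional part. On each interval $[j\kappa,(j+1)\kappa)$, the function $(\{v/\kappa\}-\phi(\lambda))e^{\beta v}$ is first negative and then positive, and its integral is zero. So its integral over $[0,x]$ is at most zero. Using \eqref{bI}, we obtain
\[
\Delta=\Big(1-\frac1\kappa\Big)I+\int_0^x\{v/\kappa\}e^{\beta v}\,dv\le\phi(\lambda)(\beta I+y)\le\delta(A+y).
\]

\emph{Case II: $\lambda>e$.} Since $\beta x<1$, we have $\beta I/y=\beta x\,\phi(e^{\beta x})\le\delta$. Thus $(e-1)\beta I\le y$. Adding \eqref{bI} gives $e\beta I\le A+y$. Since $\Delta\le I$ and $e\beta>e-1$, it follows that $\Delta\le\delta(A+y)$.

For sharpness, take $\lambda=e$, so that $\kappa=1/\beta$. Then $x<\kappa$, so $\Delta=I$ and $y$ is bounded. Let $n\to\infty$ and $\alpha\to1$. By \eqref{budget}, $I\to1/\beta^2$, and hence $\beta x\to1$. It follows that $A\to1/\beta$ and $y\to(e-1)/\beta$. Therefore $\Delta/(A+y)\to1/(e\beta)=\delta$.
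\end{proof}

\end{document}
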